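\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ww}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cost}{\operatorname{cost}}

\title{The Worst-Case Subsidy for Weighted Envy-Freeness\\ With Binary Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the total subsidy needed to allocate all of $m$ indivisible items in a \textbf{weighted-envy-free (WEF)} way, when the agents have weights $w_1\le\dots\le w_n$ with sum $W$ and every marginal value is $0$ or $1$. Klein Elmalem, Gonen and Segal-Halevi proved that $W/w_1-1$ suffices for binary additive valuations. We show how far this guarantee can be extended and improved.

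(1) For matroid-rank valuations and every fixed weight vector $\ww$, the worst-case subsidy is $\gamma(\ww)m+O(1)$, with an explicit coefficient $\gamma(\ww)$. The previous lower and upper coefficients could be off by factors of order $n^2$ and $n$, respectively. The true coefficient is discontinuous: an arbitrarily small change in one weight can multiply it by about $n/3$.
(2) For binary additive valuations, we determine the worst case within a factor of $1+w_1/w_2$. We determine it exactly when the allocation must maximize welfare and $w_2/w_1$ is irrational.
(3) For general valuations with binary marginals and any fixed weights that are not all equal, the worst case is $(W/w_1-1)m+O(1)$.
\end{abstract}

\section{Introduction}

Partners who dissolve a business usually own different shares of it, and they compare what they receive per share. An outcome is \emph{weighted envy-free (WEF)} if nobody thinks that another agent did better in this comparison. Indivisible items may make this impossible, unless a third party adds money. The question is how much money is needed in the worst case, given that every item has to be allocated.

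Suppose that adding an item to a bundle always raises its value by $0$ or $1$. With equal entitlements the answer is then $n-1$, where $n$ is the number of agents. This was proved first for additive valuations \cite{HS19}, then for submodular (\emph{matroid-rank}) valuations \cite{Goko}, and finally for all such (\emph{dichotomous}) valuations \cite{Barman}.

Klein Elmalem, Gonen and Segal-Halevi \cite{KGS} took the first of these steps for unequal weights $w_1\le\dots\le w_n$ with sum $W$. For binary additive valuations they placed the worst case between $W/w_2-1$ and $W/w_1-1$, and left the gap open. Their algorithm adapts General Yankee Swap \cite{VZ}, which is designed for all matroid-rank valuations, so one might hope to take the second step too. However, the subsequent article \cite{Merged} shows that in this class the subsidy can grow with the number of items $m$. It gives the bounds $\frac mn(\frac W{w_1}-n)$ and $(\frac W{w_1}-1)m$.

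Both bounds depend on the weights only through $W/w_1$. The following example indicates that the answer is more delicate.

\begin{example}\label{ex:intro}
There are four agents and $7a+1$ items, where $a$ is a positive integer. The valuations are
\[
v_1(S)=|S|,\qquad v_2(S)=\min\{|S|,2a\},\qquad v_3(S)=0,\qquad v_4(S)=\min\{|S|,1\}.
\]
For the weights $(1,2,2,2)$, give agent $1$ a bundle of $a+1$ items, and give every other agent $2a$ items and a subsidy of $2$. This is WEF and costs $6$, however large $a$ is.

Now raise $w_4$ to $2+\varepsilon$, where $0<\varepsilon<1$. Agent $3$ cares only for money, so she needs at least as much money per share as agent $4$. If she also holds an item, then agent $4$ envies her. Hence agent $3$ can no longer hold any item. As the proof of Theorem~\ref{thm:lower} shows, this pushes more than $2a$ items onto agent $1$, and every WEF solution costs at least $6a-1$.
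\end{example}

Thus the subsidy depends on who is able to hold items that she does not value. Our main result measures this effect exactly, to first order in $m$.

\subsection{Related Work}

\paragraph{Subsidies.}
Halpern and Shah \cite{HS19} introduced the subsidy problem and its analysis by paths in the envy graph. Brustle et al.\ \cite{Brustle} proved that one unit per agent suffices for additive goods of value at most $1$. Recent work treats mixtures of goods and chores \cite{LMS} and non-additive valuations \cite{DS}. All these results assume equal entitlements.

\paragraph{Matroid-rank valuations.}
General Yankee Swap, due to Viswanathan and Zick \cite{VZ}, raises the utilities one unit at a time in an order of priority. Both our algorithms use this greedy process, with new orders. Goko et al.\ \cite{Goko} obtain complete allocations for equal entitlements by first allocating the useful items and then placing the leftovers. We follow this two-step plan, but control the bundle sizes in both steps.

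\paragraph{Different entitlements.}
Chakraborty et al.\ \cite{CISZ} showed that weighted envy-freeness up to one item can be unattainable for submodular valuations. Their example pairs an agent who counts items with an agent whose value is capped, and such a pair is one ingredient of our main lower bound. Montanari et al.\ \cite{MSST} propose other envy notions for submodular valuations.

\paragraph{Different entitlements with subsidies.}
The closest works are \cite{KGS}, the paper of Aziz et al.\ \cite{Aziz}, and the article \cite{Merged} that combines them. The matroid-rank bounds quoted above are Theorems~7.14 and~3.8 of \cite{Merged}. The upper bound $(W/w_1-1)m$ is shown there to be tight for monotone valuations, but the example has marginals of order $m$ and requires non-zero welfare. For binary additive valuations, the appendix of \cite{KGS} refines the upper bound to $\max\{\frac{W-w_1}{w_2},\frac{W-w_2}{w_1}\}$, which equals $\frac{W-w_2}{w_1}$. All our lower bounds use an observation from \cite[Section~5]{KGS}: agents who value no item must still be paid once somebody else is. Subsidies for weighted proportionality are studied in \cite{GSW}.

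\subsection{Our Results}

For distinct agents $j,h$, let $H_{jh}$ be the \emph{total} weight of the heaviest agents among those other than $j$ and $h$. That is, $H_{jh}$ is the largest remaining weight times its multiplicity, and $H_{jh}=0$ if $n=2$. Define
\begin{equation}\label{eq:gamma}
\gamma(\ww):=\max_{j<h}\ \frac{(W-w_j)\left(\frac1{w_j}-\frac1{w_h}\right)}{2+H_{jh}/w_h},
\qquad\qquad
F(\ww):=\frac{\frac1{w_1}+\frac1{w_2}}{\frac1{W-w_1}+\frac1{W-w_2}}.
\end{equation}

In Section~\ref{sec:matroid} we prove that, for all $\ww$ and $m$, the worst-case total subsidy for matroid-rank valuations lies between
\[
\gamma(\ww)\,(m-n-2)-1\qquad\text{and}\qquad \gamma(\ww)\,(m+3n^2)+n^2 .
\]
The allocation must be complete, but need not be efficient. The lower bound uses only uniform matroids. The upper bound holds for all matroids and is attained in polynomial time.

Neither of the earlier coefficients has the right order in general. For $n\ge3$:
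\begin{itemize}
\item If $\ww=(1,\dots,1,2,2)$, then $\gamma=(n+1)/6$. The earlier lower coefficient is $2/n$.
\item If $\ww=(1,2,\dots,2)$, then $\gamma=(n-1)/n$. The earlier upper coefficient is $2(n-1)$.
\item If $\ww=(1,2,\dots,2,2+\varepsilon)$, then $\gamma\to(n-1)/3$ as $\varepsilon\downarrow0$. This is $n/3$ times its value at $\varepsilon=0$.
\end{itemize}

In Section~\ref{sec:binary} we show that the worst case for binary additive valuations lies between $\frac{w_2}{w_1+w_2}F(\ww)$ and $F(\ww)$. If the allocation must maximize welfare, as the allocation of \cite{KGS} does, and $w_2/w_1$ is irrational, then it is exactly $F(\ww)$. For example, let $\ww=(1,r,\dots,r)$ with $n\ge3$ and $r\to\infty$. The earlier bounds are about $n-2$ and $(n-2)r$, and the true value is asymptotic to $\frac{n-1}{2n-3}(n-2)r$. So here the upper bound of \cite{KGS} can be improved by a factor of $2-\frac1{n-1}$, and asymptotically by no more.

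In Section~\ref{sec:dich} we drop submodularity. As soon as two weights differ, the bound $(W/w_1-1)m$, obtained by giving everything to one agent, is optimal to first order in $m$. Table~\ref{tab:results} collects the results.

\begin{table}[ht]
\centering
\caption{Worst-case total subsidy over complete allocations. The last row assumes $w_1<w_n$.}
\label{tab:results}
\smallskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{Previous \cite{KGS,Merged}} & \multicolumn{2}{c}{\textbf{This paper}}\\
Valuations & Lower & Upper & Lower & Upper\\
\midrule
Binary additive & $\frac W{w_2}-1$ & $\frac{W-w_2}{w_1}$ & $\frac{w_2}{w_1+w_2}F$ & $F$\\
Matroid-rank & $\frac mn(\frac W{w_1}-n)$ & $(\frac W{w_1}-1)m$ & $\gamma\cdot(m-n-2)-1$ & $\gamma\cdot(m+3n^2)+n^2$\\
Dichotomous & $\frac mn(\frac W{w_1}-n)$ & $(\frac W{w_1}-1)m$ & $(\frac W{w_1}-1)(m-2n)$ & unchanged\\
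\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\paragraph{Agents and valuations.}
The set of agents is $N=\{1,\dots,n\}$, where $n\ge2$, and $M$ is a set of $m$ items. The weights are real numbers $0<w_1\le\dots\le w_n$. A valuation $v_i:2^M\to\mathbb Z_{\ge0}$ with $v_i(\emptyset)=0$ is \emph{dichotomous} if $v_i(S\cup\{o\})-v_i(S)\in\{0,1\}$ for all $S$ and $o$. It is \emph{matroid-rank} if it is also submodular, and \emph{binary additive} if it is also additive.

A \emph{partial allocation} is a tuple of $n$ disjoint bundles. An \emph{allocation} is a partial allocation that covers $M$, and its \emph{welfare} is $\sum_i v_i(A_i)$. Statements on running time assume value oracles and rational weights.

\paragraph{Envy.}
An allocation $A$ and subsidies $\mathbf s\in\mathbb R_{\ge0}^N$ form a \emph{WEF solution} if
\[
\frac{v_i(A_i)+s_i}{w_i}\ \ge\ \frac{v_i(A_j)+s_j}{w_j}\qquad\text{for all }i,j\in N.
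\]
In this case $A$ is called \emph{WEF-able}. The \emph{worst-case subsidy} of a class of instances is the supremum, over the class, of the least $\sum_i s_i$ in a WEF solution.

\paragraph{Weighted envy graph.}
This is the complete directed graph on $N$ with
$\cost_A(i,j)=v_i(A_j)/w_j-v_i(A_i)/w_i$. Regrouping terms, the cost of a cycle $C$ is
\begin{equation}\label{eq:cycle}
\cost_A(C)=\sum_{(i,j)\in C}\frac{v_i(A_j)-v_j(A_j)}{w_j}.
\end{equation}
Let $\ell_i(A)\ge0$ be the largest cost of a simple path starting at $i$, where the path may have no arcs.

\begin{theorem}[{\cite[Section 3.1]{KGS}; \cite[Theorems 3.3 and 3.5]{Merged}}]\label{thm:graph}
An allocation $A$ is WEF-able if and only if no cycle has positive cost. In that case the subsidies $s_i=w_i\ell_i(A)$ give a WEF solution, and at least one of them is zero.
\end{theorem}

In a WEF solution, any two distinct agents $h,j$ satisfy $s_h/w_h\ge\cost_A(h,j)$. Every further agent $z$ satisfies $v_z(A_z)+s_z\ge w_zs_h/w_h$. Summing gives the inequality behind all our lower bounds:
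\begin{equation}\label{eq:spread}
\sum_{i\in N}s_i\ \ge\ (W-w_j)\cost_A(h,j)-\sum_{z\ne j,h}v_z(A_z).
\end{equation}

\paragraph{Non-redundant allocations.}
For the rest of this section, the valuations are matroid-rank. A partial allocation $X$ is \emph{non-redundant} if $v_i(X_i)=|X_i|$ for all $i$. A vector $\uu\in\mathbb Z_{\ge0}^N$ is \emph{attainable} if it is the vector of bundle sizes of such an $X$. Write $\ee_i$ for the $i$-th unit vector. We use two standard facts.
\begin{enumerate}[label=(M\arabic*)]
\item\label{M1} The attainable vectors are closed downwards in $\mathbb Z^N_{\ge0}$. If $\uu,\uu'$ are attainable and $\sum_iu_i<\sum_iu_i'$, then $\uu+\ee_i$ is attainable for some $i$ with $u_i<u'_i$ (see \cite[Lemma~3.4]{Goko}).
\item\label{M2} (Matroid union \cite[Chapter 42]{Schrijver}.) For a vector of \emph{caps} $\cc\in\mathbb Z_{\ge0}^N$, the maximum of $\sum_iu_i$ over attainable $\uu\le\cc$ equals the minimum over $D\subseteq M$ of
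\[
f_\cc(D):=|M\setminus D|+\sum_{i\in N}\min\{v_i(D),c_i\}.
\]
A maximizing partial allocation and a minimizer $D$ can be found in polynomial time. In particular, attainability can be tested in polynomial time.
\end{enumerate}

\paragraph{Schedules.}
The \emph{turns} for caps $\cc$ are the pairs $(i,k)$ with $i\in N$ and $1\le k\le c_i$. A \emph{schedule} is an ordering of the turns in which $(i,k)$ always precedes $(i,k+1)$. Its \emph{outcome} is computed as in General Yankee Swap. Start with $\uu=\mathbf 0$ and scan the turns. At a turn of agent $i$, if $\uu+\ee_i$ is attainable, then \emph{accept} the turn and increase $u_i$ by one.

\begin{lemma}\label{lem:greedy}
Let $\uu$ be the outcome of a schedule for caps $\cc$.
\begin{enumerate}[label=(\alph*)]
\item $\uu$ has the largest sum among the attainable vectors bounded by $\cc$.
\item If $i\ne j$, $u_i<c_i$ and $\uu+\ee_i-\ee_j$ is attainable, then $(j,u_j)$ precedes $(i,u_i+1)$.
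\item If another schedule is obtained by inserting one turn or by swapping two adjacent turns, then its outcome differs from $\uu$ by at most $1$ in each coordinate.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a set of turns independent if the vector counting its turns per agent is attainable. By \ref{M1} this defines a matroid, and the scan is the greedy algorithm in it. So a turn is accepted exactly when its predecessors do not span it, and the accepted turns form a basis. This proves (a).

Once a turn of $i$ is rejected, so are her later turns. Hence her accepted turns are $(i,1),\dots,(i,u_i)$. If (b) failed, the current vector at turn $(i,u_i+1)$ would be at most $\uu-\ee_j$, and that turn would be accepted, a contradiction.

For (c), a swap changes the predecessors of the two swapped turns only, and these belong to different agents. After an insertion, every rejected turn stays rejected, and the number of accepted turns does not fall. So at most one turn is gained and at most one is lost.
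\end{proof}

\section{WEF Solutions for Matroid-Rank Valuations}\label{sec:matroid}

Write $\gamma=\gamma(\ww)$, and denote the numerator and the denominator in its definition by
\[
\Delta_{jh}:=(W-w_j)\Big(\frac1{w_j}-\frac1{w_h}\Big),\qquad B_{jh}:=2+\frac{H_{jh}}{w_h}.
\]
Since $B_{jn}\le n$ for $j<n$, and $\Delta_{nn}=0$, we have
\begin{equation}\label{eq:Delta}
\Delta_{jh}\le\Delta_{jn}\le n\gamma\qquad\text{for all }j\le h.
\end{equation}

\subsection{A lower bound}

\begin{theorem}\label{thm:lower}
For every $\ww$ and $m$, there are valuations of the form $v_i(S)=\min\{|S|,k_i\}$, with integers $k_i\ge0$, for which every WEF solution has total subsidy at least $\gamma\cdot(m-n-2)-1$.
\end{theorem}
\begin{proof}
We may assume $\gamma>0$ and $m\ge2$. Let $j<h$ attain the maximum in \eqref{eq:gamma}, and put $B=B_{jh}$. Then $\Delta_{jh}=\gamma B$, so $B\le n$ by \eqref{eq:Delta}. Let $k=\lfloor(m-2)/B\rfloor$, so that
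\[
m-n-2\le Bk\le m-2.
\]
Let $Z$ be the set of heaviest agents in $N\setminus\{j,h\}$. If $n\ge3$, choose a \emph{guard} $z^*\in Z$. Set
\[
v_j(S)=|S|,\qquad v_h(S)=\min\{|S|,k\},\qquad v_{z^*}(S)=\min\{|S|,1\},
\]
and let all other valuations be zero. Consider any WEF solution $(A,\mathbf s)$. We apply \eqref{eq:cycle} to three kinds of cycles, whose costs must be non-positive.

Let $z\notin Z\cup\{j,h\}$. If $A_z\neq\emptyset$, the cycle $(z^*,z)$ has cost at least $1/w_z-1/w_{z^*}>0$. So only $j$, $h$ and the agents of $Z$ hold items.

Suppose that $|A_j|\le k$. Then $v_h(A_j)=v_j(A_j)$, so the arc $(h,j)$ contributes zero to \eqref{eq:cycle}. The cycle $(j,h)$ has cost $(|A_h|-v_h(A_h))/w_h$, and hence $|A_h|\le k$. For $z\in Z$, the cycle $j\to z\to h\to j$ has cost at least
\[
\frac{|A_z|-v_z(A_z)}{w_z}-\frac{k}{w_h},
\]
and hence $|A_z|\le kw_z/w_h+v_z(A_z)$. Adding up the bundle sizes gives $m\le2k+kH_{jh}/w_h+1=Bk+1<m$, a contradiction.

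Therefore $|A_j|>k$, and $\cost_A(h,j)\ge k/w_j-k/w_h$. By \eqref{eq:spread}, the total subsidy is at least $\Delta_{jh}k-1=\gamma Bk-1\ge\gamma\cdot(m-n-2)-1$.
\end{proof}

\subsection{Partial allocations that tolerate extra items}

We now show that no choice of matroids gives a larger coefficient. The idea is to cap the number of useful items per agent and to store the leftover items with suitable agents. A low cap keeps the envy small, while a high cap provides storage. We raise the cap gradually and stop as soon as the storage suffices.

This requires partial allocations in which the agents below the cap have little envy, wherever the leftovers go. The weights play no role in this step.

\begin{definition}\label{def:stage}
A \emph{stage} consists of an integer \emph{level} $c\ge0$, a non-redundant partial allocation $X$ with sizes $u_i=|X_i|\le c+1$, and integers $q_i\in\{0,\dots,n-1\}$, such that the set $L$ of unallocated items satisfies
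\begin{equation}\label{eq:stage}
v_i(X_j\cup L)+q_j\le u_i+q_i\qquad\text{for all $i,j\in N$ with }u_i+q_i<c .
\end{equation}
The \emph{type} of agent $i$ in the stage is $t_i:=\min\{u_i+q_i,\,c\}$.
\end{definition}

It follows from the definition that
\begin{equation}\label{eq:type}
u_i-1\le t_i\le u_i+n-1.
\end{equation}

For $D\subseteq M$, let $\prec_D$ order the turns $(i,k)$ by increasing $k-v_i(D)$, breaking ties by the index $i$. Call a schedule for caps $\cc$ \emph{admissible} if, whenever a turn $a$ precedes a turn $b$, we have $a\prec_Db$ for some minimizer $D$ of $f_\cc$. The minimizer may depend on $a$ and $b$.

\begin{lemma}\label{lem:admissible}
Let $\cc\in\{c,c+1\}^N$, and let $X$ be a non-redundant partial allocation whose size vector $\uu$ is the outcome of an admissible schedule for $\cc$. Then one can compute in polynomial time numbers $q_i$ that make $X$ a stage of level $c$.
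\end{lemma}
\begin{proof}
Let $r_i(S)=\min\{v_i(S),c_i\}$, which is again a matroid rank function. Define
\[
d(i,j):=r_i(X_j\cup L)-u_i .
\]
Let $D$ be any minimizer of $f_\cc$. We have $\sum_i|X_i\setminus D|\le|M\setminus D|$ and $|X_i\cap D|\le r_i(D)$ for all $i$. By Lemma~\ref{lem:greedy}(a) and \ref{M2}, all these inequalities are tight. So $L\subseteq D$ and $|X_i\cap D|=r_i(D)$. Since $r_i(X_j\cup L)\le r_i(D)+|X_j\setminus D|$, we obtain
\begin{equation}\label{eq:d}
d(i,j)\le|X_j\setminus D|-|X_i\setminus D|\qquad\text{for every minimizer }D.
\end{equation}
In particular, $d(i,i)\le0$, and no cycle has positive $d$-length.

We claim that $d(i,j)\le1$. Suppose $d(i,j)>0$. Then $i\ne j$ and $u_i<c_i$. By matroid augmentation, some $o\in X_j\cup L$ satisfies $v_i(X_i\cup\{o\})=u_i+1$. Lemma~\ref{lem:greedy}(a) rules out $o\in L$, so $\uu+\ee_i-\ee_j$ is attainable. By Lemma~\ref{lem:greedy}(b) and admissibility, some minimizer $D$ satisfies
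\begin{equation}\label{eq:keys}
u_j-v_j(D)\le u_i+1-v_i(D).
\end{equation}
For this $D$ we have $r_i(D)\le u_i<c_i$. Also $X_j\setminus D\ne\emptyset$ by \eqref{eq:d}, so $r_j(D)<u_j\le c_j$. Hence $v_i(D)=r_i(D)$ and $v_j(D)=r_j(D)$. Now \eqref{eq:keys} reads $|X_j\setminus D|\le|X_i\setminus D|+1$, and \eqref{eq:d} gives the claim.

Let $q_i$ be the largest $d$-length of a simple path from $i$, possibly with no arcs. Then $q_i\in\{0,\dots,n-1\}$. As there is no positive cycle, $q_i\ge d(i,j)+q_j$, that is,
\[
\min\{v_i(X_j\cup L),c_i\}+q_j\le u_i+q_i.
\]
If $u_i+q_i<c$, the minimum is less than $c_i$, and \eqref{eq:stage} follows.
\end{proof}

The minimizer $D$ can change abruptly when a cap grows. Allowing different minimizers for different pairs of turns lets us cross such a change in small steps.

\begin{proposition}\label{prop:chain}
One can compute in polynomial time a sequence of stages that starts at level $0$, ends at level $m+n^2$, and in which each type changes by at most $n+1$ from one stage to the next.
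\end{proposition}
\begin{proof}
Start with $\cc^0=\mathbf 0$, and obtain $\cc^1,\dots,\cc^K$ by raising one cap at a time by $1$, in round-robin order, until all caps equal $m+n^2$. In each of these vectors the caps differ by at most $1$.

The functions $f=f_{\cc^\tau}$ and $f'=f_{\cc^{\tau+1}}$ have a common minimizer $D^\tau$. Indeed, they are integer-valued and $f\le f'\le f+1$. If $\min f'=\min f$, every minimizer of $f'$ minimizes $f$. Otherwise, every minimizer of $f$ minimizes $f'$.

Start with the empty schedule, and do the following for $\tau=0,\dots,K-1$. At the start of step $\tau$, the current schedule lists the turns for $\cc^\tau$ in the order $\prec_{D^\tau}$.
\begin{enumerate}
\item Insert the new turn of $\cc^{\tau+1}$ at its position in $\prec_{D^\tau}$.
\item If $\tau<K-1$, repeatedly swap two adjacent turns that are in the wrong order for $\prec_{D^{\tau+1}}$, until there are none.
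\end{enumerate}
Throughout the step, every pair of turns is ordered as in $\prec_{D^\tau}$ or as in $\prec_{D^{\tau+1}}$. Both sets minimize $f_{\cc^{\tau+1}}$, so every intermediate ordering is an admissible schedule for $\cc^{\tau+1}$.

Lemma~\ref{lem:admissible} turns each schedule, including the empty one, into a stage whose level is the smallest cap. By Lemma~\ref{lem:greedy}(c) and \eqref{eq:type}, consecutive types differ by at most $n+1$. There are $O(K^3)$ schedules, where $K=n(m+n^2)$.
\end{proof}

\subsection{Computing a WEF-able allocation}

Fix a stage of level $c$ with types $\mathbf t=(t_i)_{i\in N}$. For $x\ge0$, define
\[
\mu(x):=\max\big(\{w_i: t_i\ge x\}\cup\{w_1\}\big),
\qquad
\psi(x):=\int_0^x\frac{d\xi}{\mu(\xi)} .
\]
The slope of $\psi$ is at least $1/w_n$ everywhere, and at most $1/w_j$ on $[0,t_j]$. For each agent $z$, define
\[
\sigma_z:=\min\big(\{t_i: w_i>w_z\}\cup\{c\}\big),
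\qquad
\rho_z:=\max\{t_z,\ w_z\psi(\sigma_z)\}.
\]
We call $\rho_z$ the \emph{room} of $z$. Up to a small error, it is the number of items that we will allow her to hold. Finally, define
\[
g_j(\mathbf t):=\frac{t_j}{w_j}-\psi(t_j)=\int_0^{t_j}\Big(\frac1{w_j}-\frac1{\mu(x)}\Big)dx,
\qquad
G(\mathbf t):=\max_{j\in N}\,(W-w_j)\,g_j(\mathbf t).
\]
The next two propositions show that a stage with enough room costs about $G$, and that a large $G$ implies much room.

\begin{proposition}\label{prop:complete}
If $\sum_z\rho_z\ge m+n^2$, then the stage can be extended in polynomial time to a WEF solution with total subsidy at most $G(\mathbf t)+n\gamma+n^2$.
\end{proposition}
\begin{proof}
\emph{The allocation.} Let agent $j$ hold up to $\max\{u_j,\lfloor w_j\psi(\sigma_j)\rfloor-q_j\}$ items. By \eqref{eq:type} and $q_j\le n-1$, this limit is at least $\rho_j-n$, so the limits sum to at least $m$. Distribute $L$ arbitrarily within the limits. The resulting allocation $A$ satisfies $X_j\subseteq A_j\subseteq X_j\cup L$ and
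\begin{equation}\label{eq:limit}
A_j\ne X_j\quad\Longrightarrow\quad |A_j|+q_j\le w_j\psi(\sigma_j).
\end{equation}

\emph{A potential.} Define the non-decreasing functions
\[
\phi_z(x):=\min\Big\{\frac{x}{w_z},\ \psi(\sigma_z)\Big\},
\qquad
\phi(x):=\max\Big\{\psi(x),\ \max_{z\in N}\phi_z(x)\Big\}.
\]
We claim that
\begin{equation}\label{eq:slope}
\phi(t_j)-\phi(x)\le\frac{t_j-x}{w_j}\qquad\text{for }0\le x\le t_j .
\end{equation}
If $w_z<w_j$, then $\sigma_z\le t_j$, and so $\phi_z(t_j)\le\psi(t_j)$. Hence the maximum defining $\phi(t_j)$ is attained by $\psi$ or by some $\phi_z$ with $w_z\ge w_j$. That function is at most $\phi$ everywhere and has slope at most $1/w_j$ on $[0,t_j]$. This proves \eqref{eq:slope}. Taking $x=0$ gives
\begin{equation}\label{eq:zero}
w_j\phi(t_j)\le t_j\le u_j+q_j .
\end{equation}

\emph{The envy.} We show that for all $i\ne j$,
\begin{equation}\label{eq:key}
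v_i(A_j)-u_j\le w_j\big(\phi(t_i)-\phi(t_j)\big).
\end{equation}

\textbf{Case 1:} $A_j=X_j$ and $t_i\ge t_j$. The left side is at most $0$ and the right side is at least $0$.

\textbf{Case 2:} $A_j=X_j$ and $t_i<t_j$. Then $t_i=u_i+q_i<c$. By \eqref{eq:stage}, the left side is at most $t_i-(u_j+q_j)\le t_i-t_j$. Now apply \eqref{eq:slope} with $x=t_i$.

\textbf{Case 3:} $A_j\ne X_j$. By \eqref{eq:limit}, $v_i(A_j)+q_j\le w_j\psi(\sigma_j)$. If $t_i=c$, this is at most $w_j\psi(t_i)$. If $t_i<c$, then \eqref{eq:stage} also gives $v_i(A_j)+q_j\le t_i$, so $v_i(A_j)+q_j\le w_j\phi_j(t_i)$. In both situations $v_i(A_j)+q_j\le w_j\phi(t_i)$. Together with \eqref{eq:zero}, this gives \eqref{eq:key}.

\smallskip
\emph{The subsidies.} Let
\[
P:=\max_{j\in N}\Big(\frac{u_j}{w_j}-\phi(t_j)\Big),
\qquad
s_i:=w_i\big(P+\phi(t_i)\big)-u_i\ \ge0 .
\]
By \eqref{eq:key} and $v_i(A_i)\ge u_i$, for all $i\ne j$,
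\[
\frac{v_i(A_j)+s_j}{w_j}\le P+\phi(t_i)\le\frac{v_i(A_i)+s_i}{w_i}.
\]
So $(A,\mathbf s)$ is a WEF solution.

Let $j$ attain the maximum defining $P$. Then $s_j=0$. By \eqref{eq:type} and $\phi\ge\psi$, we have $P\le g_j(\mathbf t)+1/w_j$. By \eqref{eq:zero} and \eqref{eq:type}, every other agent has $s_i\le w_iP+n-1$. Therefore
\[
\sum_is_i\le G(\mathbf t)+\frac{W-w_j}{w_j}+(n-1)^2 .
\]
Finally, $(W-w_j)/w_j=\Delta_{jn}+(W-w_j)/w_n\le n\gamma+n-1$ by \eqref{eq:Delta}.
\end{proof}

\begin{proposition}\label{prop:charge}
In every stage, $G(\mathbf t)\le\gamma\sum_z\rho_z$.
\end{proposition}
\begin{proof}
Fix $j$, and let $I=\{x\in(0,t_j]:\mu(x)>w_j\}$. Only the points of $I$ contribute to the integral defining $g_j(\mathbf t)$.

For $x\in I$, let $h=h(x)$ be the agent of largest index with $t_h\ge x$. Then $w_h=\mu(x)$ and $h>j$. Let $Z(x)$ consist of $h$ and the heaviest agents in $N\setminus\{j,h\}$. Its total weight is $w_h+H_{jh}$. By the definition of $\gamma$,
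\begin{equation}\label{eq:charge}
(W-w_j)\Big(\frac1{w_j}-\frac1{\mu(x)}\Big)=\Delta_{jh}\le\gamma B_{jh}
=\gamma\Big(1+\sum_{z\in Z(x)}\frac{w_z}{\mu(x)}\Big).
\end{equation}

We claim that $z\in Z(x)$ implies $x\le\max\{t_z,\sigma_z\}$. If $z=h$, then $x\le t_z$. Otherwise, the only agents who can be heavier than $z$ are $j$ and $h$. Both have type at least $x$, and $c\ge x$, so $x\le\sigma_z$.

Integrating \eqref{eq:charge} over $I$ now gives
\[
(W-w_j)\,g_j(\mathbf t)\le\gamma\Big(t_j+\sum_{z\ne j}w_z\,\psi\big(\max\{t_z,\sigma_z\}\big)\Big).
\]
Since $w_z\psi(t_z)\le t_z$, the right side is at most $\gamma\sum_z\rho_z$.
\end{proof}

\begin{lemma}\label{lem:lip}
If two type vectors satisfy $t'_i\le t_i+\delta$ for all $i$, where $\delta\ge0$, then $G(\mathbf t')\le G(\mathbf t)+\delta n\gamma$.
\end{lemma}
\begin{proof}
The integral defining $g_j$ makes sense for any non-negative vector. Its integrand is non-negative, and raising coordinates can only raise $\mu$. So $g_j$ is non-decreasing in every coordinate. Adding $\delta$ to all coordinates shifts $\mu$ to the right by $\delta$ and makes it equal to $w_n$ on $[0,\delta]$. Hence $g_j(\mathbf t')\le g_j(\mathbf t)+\delta(1/w_j-1/w_n)$. Multiply by $W-w_j$ and use \eqref{eq:Delta}.
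\end{proof}

\begin{algorithm}[ht]
\caption{Rising Caps for Matroid-Rank Valuations}\label{alg:matroid}
\begin{algorithmic}[1]
\Require Matroid-rank valuations and weights $\ww$.
\Ensure A WEF solution with total subsidy at most $\gamma\cdot(m+3n^2)+n^2$.
\State Compute the sequence of stages of Proposition~\ref{prop:chain}.
\State Select the first stage with $\sum_z\rho_z\ge m+n^2$.
\State Distribute its unallocated items and set the subsidies as in Proposition~\ref{prop:complete}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For matroid-rank valuations and any weights, Algorithm~\ref{alg:matroid} computes in polynomial time a WEF solution with total subsidy at most $\gamma\cdot(m+3n^2)+n^2$. Consequently, for each fixed $\ww$, the worst-case subsidy with $m$ items is $\gamma(\ww)m+O(1)$.
\end{theorem}
\begin{proof}
In a stage of level $c$ we have $\sigma_n=c$, so $\rho_n\ge w_n\psi(c)\ge c$. Hence the last stage has enough room, and line 2 succeeds. At level $0$ all rooms are zero, so the selected stage has a predecessor.

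Let $\mathbf t'$ be the types of the selected stage and $\mathbf t$ those of its predecessor. The predecessor has total room less than $m+n^2$, so $G(\mathbf t)\le\gamma\cdot(m+n^2)$ by Proposition~\ref{prop:charge}. By Proposition~\ref{prop:chain} and Lemma~\ref{lem:lip}, $G(\mathbf t')\le G(\mathbf t)+(n+1)n\gamma$. Proposition~\ref{prop:complete} therefore gives a WEF solution with total subsidy at most
\[
\gamma\cdot(m+2n^2+2n)+n^2\le\gamma\cdot(m+3n^2)+n^2 .
\]
The function $\psi$ is piecewise linear with at most $n+1$ pieces, so all steps take polynomial time. The last assertion follows by combining this bound with Theorem~\ref{thm:lower}.
\end{proof}

\section{WEF Solutions for Binary Additive Valuations}\label{sec:binary}

Here the worst case is taken over all numbers of items. Write $F=F(\ww)$, and let
\[
\alpha:=\frac F{W-w_2},\qquad\beta:=\frac F{W-w_1},\qquad\text{so that}\qquad\alpha+\beta=\frac1{w_1}+\frac1{w_2}.
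\]
Since $w_2(W-w_2)-w_1(W-w_1)=(w_2-w_1)(W-w_1-w_2)\ge0$, we have $1\le\alpha/\beta\le w_2/w_1$. Therefore
\begin{equation}\label{eq:ab}
\alpha\ge\beta\ge\frac1{w_2}.
\end{equation}

For the lower bound, let $\mathcal I_k$ be the instance with $k$ items, each worth $1$ to agents $1$ and $2$ and $0$ to everyone else. The bound of \cite{KGS} comes from $\mathcal I_1$.

\begin{proposition}\label{prop:binlower}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every $\ww$ there is a $k$ such that every WEF solution of $\mathcal I_k$ has total subsidy at least $\frac{w_2}{w_1+w_2}F$.
\item If $w_2/w_1$ is irrational, then for every $\varepsilon>0$ there is a $k$ such that every welfare-maximizing WEF solution of $\mathcal I_k$ has total subsidy at least $F-\varepsilon$.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:spread}, every WEF solution of $\mathcal I_k$ satisfies
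\begin{equation}\label{eq:two}
\sum_is_i\ge\max\big\{(W-w_2)\cost_A(1,2),\ (W-w_1)\cost_A(2,1)\big\}.
\end{equation}

(a) Let $\lambda=w_2/(w_1+w_2)$, so that $\lambda\alpha+\lambda\beta=1/w_1$. Take $k=\lceil\lambda\alpha w_2\rceil$. If $A_1=\emptyset$, then for each $z\ge3$ the cycle $(1,z)$ has cost $|A_z|/w_z$, so $A_z=\emptyset$. Then agent $2$ holds all items, and $\cost_A(1,2)=k/w_2\ge\lambda\alpha$. If $A_1\ne\emptyset$, then $\cost_A(2,1)\ge1/w_1-(k-1)/w_2\ge\lambda\beta$. In both cases \eqref{eq:two} gives at least $\lambda F$.

(b) Let $\eta=\varepsilon/W$. As $w_2/w_1$ is irrational, the numbers $a_2/w_2-a_1/w_1$ with positive integers $a_1,a_2$ are dense in $\mathbb R$. Choose one within $\eta$ of $\alpha$, and take $k=a_1+a_2$. A welfare-maximizing allocation splits all items between agents $1$ and $2$. If $|A_1|\le a_1$, then $\cost_A(1,2)\ge\alpha-\eta$. Otherwise,
\[
\cost_A(2,1)\ge\frac{a_1+1}{w_1}-\frac{a_2-1}{w_2}\ge(\alpha+\beta)-(\alpha+\eta)=\beta-\eta .
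\]
In both cases \eqref{eq:two} gives at least $F-\varepsilon$.
\end{proof}

The algorithm of \cite{KGS} orders the turns $(i,k)$ by $k/w_i$. To attain $F$, it suffices to move the turns of the lightest agent forward by a suitable amount.

\begin{theorem}\label{thm:binary}
For binary additive valuations and any weights, a welfare-maximizing WEF solution with total subsidy at most $F(\ww)$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
Items that nobody values can be assigned arbitrarily, so we ignore them. Let $\theta_1=\beta-1/w_2=1/w_1-\alpha$, which is non-negative by \eqref{eq:ab}, and let $\theta_i=0$ for $i\ge2$. Set all caps to $m+1$, and schedule the turns $(i,k)$ by increasing $k/w_i-\theta_i$. Let $\uu$ be the outcome, and let $A$ be non-redundant with size vector $\uu$.

By Lemma~\ref{lem:greedy}(a), $A$ gives every item to an agent who values it, so it is complete and maximizes welfare. Put $U_i=u_i/w_i$. Since $\cost_A(i,j)\le U_j-U_i$, no cycle has positive cost.

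Call an arc $(i,j)$ \emph{live} if $v_i(A_j)>0$. Consider a simple path of live arcs from $i$ to $j\ne i$. If each agent on it takes an item that she values from her successor, we see that $\uu+\ee_i-\ee_j$ is attainable. By Lemma~\ref{lem:greedy}(b), the cost of the path is at most
\[
U_j-U_i\le\frac1{w_i}-\theta_i+\theta_j\le
\begin{cases}\alpha& \text{if } i=1,\\ \beta&\text{if } i\ge2.\end{cases}
\]

An arc $(i,j)$ that is not live has cost $-U_i$. By telescoping, any path that ends with such an arc has cost at most $0$. So the cost of an arbitrary simple path is at most the cost of its longest suffix of live arcs, which may be empty. In particular, $\ell_i(A)\le\alpha$ for all $i$.

We use the subsidies of Theorem~\ref{thm:graph}. If $\ell_1(A)>0$, some agent $i\ge2$ receives nothing, and the total is at most $(W-w_2)\alpha=F$. If $\ell_1(A)=0$, then every suffix starting at agent $1$ has cost at most $0$. Hence $\ell_i(A)\le\beta$ for all $i$, and the total is at most $(W-w_1)\beta=F$.
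\end{proof}

\section{WEF Solutions for Dichotomous Valuations}\label{sec:dich}

For dichotomous valuations, a total subsidy of $(W/w_1-1)m$ always suffices \cite[Theorem~3.8]{Merged}: give $M$ to an agent $i$ who values it most, and pay $w_zv_i(M)/w_i$ to every other agent $z$. We show that one non-submodular agent is enough to make this bound nearly tight.

\begin{theorem}\label{thm:dich}
If $w_1<w_n$ and $m\ge2n$, there are dichotomous valuations for which every WEF solution has total subsidy at least $(W/w_1-1)(m-2n)$.
\end{theorem}
\begin{proof}
Let $k=m-n$. Set $v_1(S)=\max\{|S|-1,0\}$ and $v_n(S)=\min\{|S|,k\}$, and let all other valuations be zero. The difference $\delta(S)=v_1(S)-v_n(S)$ is always at least $-1$. It equals $-1$ when $1\le|S|\le k$, and it is positive when $|S|\ge k+2$.

Let $A$ be WEF-able. By \eqref{eq:cycle}, the cycle $(1,n)$ has cost $\delta(A_n)/w_n-\delta(A_1)/w_1$. If $1\le|A_1|\le k$, this is at least $1/w_1-1/w_n>0$, which is impossible.

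Suppose $A_1=\emptyset$. For $1<z<n$, the cycle $(1,z)$ has cost $v_1(A_z)/w_z$, so $|A_z|\le1$. Then $|A_n|\ge m-(n-2)=k+2$, and the cycle $(1,n)$ again has positive cost.

Hence $|A_1|>k$ and $|A_n|<n$. It follows that $\cost_A(n,1)\ge k/w_1-n/w_n\ge(m-2n)/w_1$, and \eqref{eq:spread} completes the proof.
\end{proof}

\section{Conclusions And Future Work}

With equal entitlements, binary additive, matroid-rank and dichotomous valuations share the worst-case subsidy $n-1$. Any fixed weight vector that is not constant separates them. As $m$ grows, their worst-case subsidies are $\Theta(1)$, $\gamma(\ww)m+O(1)$ and $(W/w_1-1)m+O(1)$, respectively, where $0<\gamma(\ww)<\frac12(W/w_1-1)$.

Two gaps remain. For matroid-rank valuations we have determined the coefficient of $m$, but not the lower-order terms, which matter when there are few items or the weights are nearly equal. For binary additive valuations without an efficiency requirement, our bounds differ by a factor of $1+w_1/w_2$. Closing this gap requires knowing how much money can be saved by giving items to agents who do not value them.

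\begin{thebibliography}{99}

\bibitem{Aziz}
H.~Aziz, X.~Huang, K.~Kimura, I.~Saha, Z.~Sun, M.~Suzuki, and M.~Yokoo.
Weighted envy-free allocation with subsidy. arXiv:2408.08711, 2024.

\bibitem{Barman}
S.~Barman, A.~Krishna, Y.~Narahari, and S.~Sadhukhan.
Achieving envy-freeness with limited subsidies under dichotomous valuations. In \emph{IJCAI}, pages 60--66, 2022.

\bibitem{Brustle}
J.~Brustle, J.~Dippel, V.~V. Narayan, M.~Suzuki, and A.~Vetta.
One dollar each eliminates envy. In \emph{EC}, pages 23--39, 2020.

\bibitem{CISZ}
M.~Chakraborty, A.~Igarashi, W.~Suksompong, and Y.~Zick.
Weighted envy-freeness in indivisible item allocation. \emph{ACM Transactions on Economics and Computation}, 9(3), 2021.

\bibitem{DS}
M.~Dupr\'e la Tour and M.~Suzuki.
Subquadratic subsidies for nonnegative or nonpositive valuations. arXiv:2609.08272, 2026.

\bibitem{GSW}
J.~Garg, E.~Sharma, and X.~Wu.
Tight subsidy bounds for weighted proportional allocation of mixed manna. arXiv:2609.15208, 2026.

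\bibitem{Goko}
H.~Goko, A.~Igarashi, Y.~Kawase, K.~Makino, H.~Sumita, A.~Tamura, Y.~Yokoi, and M.~Yokoo.
Fair and truthful mechanism with limited subsidy. arXiv:2105.01801, 2021. Journal version in \emph{Games and Economic Behavior}, 2024. Numbering follows the arXiv version.

\bibitem{HS19}
D.~Halpern and N.~Shah.
Fair division with subsidy. In \emph{SAGT}, 2019.

\bibitem{Merged}
N.~Klein Elmalem, H.~Aziz, R.~Gonen, X.~Huang, K.~Kimura, I.~Saha, E.~Segal-Halevi, Z.~Sun, M.~Suzuki, and M.~Yokoo.
Whoever said money won't solve all your problems? Weighted envy-free allocation with subsidy. arXiv:2502.09006, 2025.

\bibitem{KGS}
N.~Klein Elmalem, R.~Gonen, and E.~Segal-Halevi.
Weighted envy freeness with bounded subsidies. arXiv:2411.12696, 2024.

\bibitem{LMS}
X.~Lu, S.~Mackenzie, and M.~Suzuki.
Optimal subsidy bounds for goods and chores: One dollar each suffices. arXiv:2607.10089, 2026.

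\bibitem{MSST}
L.~Montanari, U.~Schmidt-Kraepelin, W.~Suksompong, and N.~Teh.
Weighted envy-freeness for submodular valuations. \emph{Social Choice and Welfare}, 65:983--1016, 2025.

\bibitem{Schrijver}
A.~Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{VZ}
V.~Viswanathan and Y.~Zick.
A general framework for fair allocation under matroid rank valuations. In \emph{EC}, 2023.

\end{thebibliography}
\end{document}
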